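# The learning exponent of support vector machines regression with $l^1$-regularizer can depend on the arithmetic of the tube width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the learning rate of $l^1$-regularized support vector machines regression varies with the width $\varepsilon$ of the insensitive zone, for a fixed kernel and distribution. We work under the assumptions of Tong, Chen and Yang, with symmetric noise and a target that has an absolutely summable kernel expansion. We show that the learning exponent is at least an explicit number $\theta(d)$, where $d\in[0,1]$ is the local dimension of the noise at $\varepsilon$. Hence almost every width has exponent at least $\theta(1)$. If $\theta(d)<\theta(1)$, the widths with exponent at most $\theta(d)$ form a set of Hausdorff dimension at most $d$. On cubes, and for positive variance exponents, these bounds are exact. We construct one kernel and one distribution for which the optimally tuned algorithm has exponent $\theta(2/\iota(\varepsilon))$ at every $\varepsilon\in(0,1)$. Here $\iota$ is the irrationality exponent, taken to be infinite at rationals.

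*Keywords:* Support vector machines regression; Coefficient regularization; Lower bound; Hypothesis error; Hausdorff dimension; Diophantine approximation

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, let $\rho$ be a probability distribution on $X\times[-M,M]$ with marginal $\rho_X$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. For $\varepsilon>0$ put $|v|_\varepsilon=\max\{|v|-\varepsilon,0\}$, and define the risk and the empirical risk by
$$\mathcal E(f)=\int|y-f(x)|_\varepsilon\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m|y_i-f(x_i)|_\varepsilon .$$
Let $K$ be a Mercer kernel on $X$, with sections $K_x=K(x,\cdot)$ and reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$.

**Definition 1.1.** Let $\mathcal H_{K,\mathbf z}$ be the span of $K_{x_1},\dots,K_{x_m}$, and let $\Omega_{\mathbf z}(f)=\min\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\}$. Support vector machines regression (SVMR) with $l^1$-regularizer is the scheme
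$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\},\qquad\lambda>0.\tag{1.1}$$
All our upper and lower bounds hold for every minimizer.

Tong, Chen and Yang [14] derived a learning rate for (1.1), using the hypothesis error introduced by Wu and Zhou [18] and estimated by Xiao and Zhou [20]. For the quadratic loss, the analysis has been sharpened through covering numbers of convex hulls [9] and through stepping-stone arguments [6,10], which go back to [17]. The role of $\varepsilon$ has been studied in other settings. Steinwart and Christmann [12] related the excess risk under symmetric noise to the mass near $\pm\varepsilon$. Xiang, Hu and Zhou [19] let $\varepsilon$ tend to zero with the sample size, and [11] computes the limiting error of linear SVMR in high dimension. We know of no work that determines how the exponent of (1.1) can vary with $\varepsilon$ for a fixed problem.

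The question matters because $\varepsilon$ is chosen by the user. A distribution that is hard for one width need not be hard for many others. We determine how many widths can be slow. Throughout, the noise is symmetric and the target lies in the universal hypothesis space of [14], so its approximation exponent there is $\beta=1$. Smaller $\beta$ and asymmetric noise are not treated.

For illustration, take the uniform design on the unit square, a Lipschitz kernel and variance exponent $s=1$. The exponent in [14, Theorem 5.1] is then $1/7$. We obtain $2/3$ for every width and $3/4$ for almost every width. We also construct a single such problem whose exact exponent is
$$\min\Big\{\frac34,\ \frac{2\iota(\varepsilon)+4}{3\iota(\varepsilon)+4}\Big\},\qquad 0<\varepsilon<1 .$$
This equals $3/4$ at algebraic irrationals, and $2/3$ at rationals and Liouville numbers. The formula holds for the mean square error as well as for the excess risk, so the effect does not come from a change in the measure of error. The lower bound holds along a sequence of sample sizes, for all $\lambda$ at once. The kernel is built for the purpose, and we claim no such behavior for standard kernels.

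Diophantine approximation is known to affect rates in boxcar deconvolution [8]. There the number in question belongs to the model, whereas here it is only a tuning parameter.

Section 2 collects the assumptions. Sections 3 and 4 treat the hypothesis error and the sample error, and Section 5 gives the rates and the dimension bound. The example is constructed in Section 6, and its exponents are computed in Section 7.

## 2. Preliminaries

The letters $c,C$ denote positive constants that do not depend on $m$, $\lambda$ or the confidence level. We write $|\cdot|_2$ for the Euclidean norm and $\mathcal N(\mathcal F,r)$ for the covering number of $\mathcal F$ at radius $r$.

Following [14,18], let $\mathcal H$ consist of the functions $f=\sum_{j\ge1}a_jK_{\bar x_j}$ with $\bar x_j\in X$ and $\sum_j|a_j|<\infty$. The norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over such representations.

**Definition 2.1.** Let $\alpha,\tau>0$ and $0<\gamma\le1$. The pair $(K,\rho)$ is *admissible* if, for all $x,x',x''\in X$ and $0<r\le1$,
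$$\mathcal N(X,r)\le Cr^{-\alpha},\qquad |K(x,x')-K(x,x'')|\le C|x'-x''|_2^\gamma,\qquad \rho_X(B(x,r))\ge cr^\tau,\tag{2.1}$$
and there is $f^*\in\mathcal H$ such that the conditional law $\mu_x$ of the noise $\xi=y-f^*(x)$ is symmetric for every $x$. We write $\mu=\int\mu_x\,d\rho_X(x)$ for the law of $\xi$.

The conditions in (2.1) are (3.1)–(3.3) of [14]. The second one implies
$$\|K_x-K_{x'}\|_K^2\le C|x-x'|_2^\gamma.\tag{2.2}$$
The next identity is a form of the computation in [12].

**Lemma 2.1.** *For a symmetric probability measure $\nu$ and $v\in\mathbb R$,*
$$\psi_\nu(v):=\int\big(|\xi-v|_\varepsilon-|\xi|_\varepsilon\big)\,d\nu(\xi)=\int\big(|v|-|\xi-\varepsilon|\big)_+\,d\nu(\xi).$$

**Proof.** By symmetry, $2\psi_\nu(v)$ is the integral of $|\xi+v|_\varepsilon+|\xi-v|_\varepsilon-2|\xi|_\varepsilon$. We have $|\xi|_\varepsilon=\frac12(|\xi-\varepsilon|+|\xi+\varepsilon|)-\varepsilon$ and $|a+v|+|a-v|-2|a|=2(|v|-|a|)_+$. So the integrand equals $(|v|-|\xi-\varepsilon|)_++(|v|-|\xi+\varepsilon|)_+$. These two terms have the same integral. □

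Thus $\psi_\nu(v)$ is nonnegative and nondecreasing in $|v|$, and $f^*$ minimizes $\mathcal E$ for every $\varepsilon$. Let $\pi$ be truncation to $[-M-\varepsilon,M+\varepsilon]$, and put
$$\mathcal R(f)=\mathcal E(\pi(f))-\mathcal E(f^*),\qquad \mathcal R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f^*).$$
The variance–expectation bound of [14], with exponent $s\in[0,1]$, requires that for all measurable $f$,
$$\mathbb E\big(|y-\pi(f)(x)|_\varepsilon-|y-f^*(x)|_\varepsilon\big)^2\le c_s\mathcal R(f)^s.\tag{2.3}$$
For $s=0$ this is no restriction.

**Definition 2.2.** The *learning exponent* $\Theta(\varepsilon)$ of $(K,\rho)$ is the supremum of all $\vartheta$ such that $m^\vartheta\mathcal R(f_{\mathbf z,\lambda})$ is bounded in probability for some choice of $\lambda$. The choice may depend on $m$, $\mathbf z$, $\rho$ and $\varepsilon$. We define $\Theta_2(\varepsilon)$ in the same way from the error $\|\pi(f_{\mathbf z,\lambda})-f^*\|^2_{L^2_{\rho_X}}$.

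**Definition 2.3.** The lower local dimension of a measure $\nu$ at $\varepsilon$, truncated at one, is
$$d_\nu(\varepsilon)=\min\Big\{1,\ \liminf_{t\to0}\frac{\log\nu([\varepsilon-t,\varepsilon+t])}{\log t}\Big\}.$$

Our rates are expressed through
$$p=\frac{\alpha}{\alpha+\gamma},\qquad b=\frac\gamma\tau,\qquad A=2-s+\frac{sp}2,\qquad \theta(d)=\min\Big\{\frac1A,\ \frac{1+bp}{A+p/(1+d)}\Big\}\quad(d\ge0).\tag{2.4}$$
The second entry of the minimum is continuous and strictly increasing in $d$. We have $\theta(0)<\theta(1)$ exactly when $bA<1$.

**Proposition 2.1.** *Let $S(\mathbf z,\lambda)=\mathcal R(f_{\mathbf z,\lambda})-\mathcal R_{\mathbf z}(f_{\mathbf z,\lambda})$ and*
$$P(\mathbf z,\lambda)=\min_{g\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f^*)+\lambda\Omega_{\mathbf z}(g)\}.$$
*Then $\mathcal R(f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|\le S(\mathbf z,\lambda)+P(\mathbf z,\lambda)$.*

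**Proof.** The minimum is attained at $f_{\mathbf z,\lambda}$. Truncation does not increase $\mathcal E_{\mathbf z}$, and $\|f\|\le\Omega_{\mathbf z}(f)$. □

## 3. Hypothesis error

We first move the centers of $f^*$ to the nearest sample points, as in [14]. We then correct the remainder by the sparse approximation problem of Girosi [5].

**Lemma 3.1.** *For $f\in\mathcal H_K$ and $t>0$ there is $g\in\mathcal H_{K,\mathbf z}$, not depending on the outputs, such that $\max_i|g(x_i)-f(x_i)|\le t$ and $\Omega_{\mathbf z}(g)\le\|f\|_K^2/(2t)$.*

**Proof.** Let $g=\sum_ia_iK_{x_i}$, where $a\in\mathbb R^m$ minimizes $\frac12\|\sum_ia_iK_{x_i}-f\|_K^2+t\sum_i|a_i|$. The derivative of the first term in $a_i$ is $g(x_i)-f(x_i)$, so this number lies in $[-t,t]$. Comparison with $a=0$ gives the second bound. □

**Theorem 3.1.** *Let $(K,\rho)$ be admissible, $t>0$ and $u\ge1$. With confidence at least $1-3e^{-u}$,*
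$$P(\mathbf z,\lambda)\le t\,\mu([\varepsilon-t,\varepsilon+t])+3t\sqrt{\frac um}+C\lambda\Big(1+\frac1t\Big(\frac um\Big)^b\Big),$$
*where $C$ does not depend on $t$ or $\varepsilon$.*

**Proof.** Fix a representation $f^*=\sum_ja_jK_{\bar x_j}$. Replace each $\bar x_j$ by a nearest sample point, at distance $\Delta_j$, and call the resulting function $g_0$. Then $\Omega_{\mathbf z}(g_0)\le\sum_j|a_j|$, and by (2.2)
$$\|f^*-g_0\|_K\le C\sum_j|a_j|\Delta_j^{\gamma/2}.$$
By (2.1) and the boundedness of $X$, $\mathrm{Prob}\{\Delta_j\ge r\}\le\exp(-cmr^\tau)$ for all $r>0$. Hence $(\mathbb E\Delta_j^{\gamma u/2})^{1/u}\le C(u/m)^{b/2}$. The inequalities of Minkowski and Markov give $\|f^*-g_0\|_K^2\le C(u/m)^b$ with confidence $1-e^{-u}$.

Apply Lemma 3.1 to $f^*-g_0$ and add $g_0$ to the result. We obtain $g\in\mathcal H_{K,\mathbf z}$ with $\max_i|g(x_i)-f^*(x_i)|\le t$. On the event above it satisfies $\Omega_{\mathbf z}(g)\le C(1+(u/m)^b/t)$.

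Given the inputs, the variables $|y_i-g(x_i)|_\varepsilon-|y_i-f^*(x_i)|_\varepsilon$ are independent, lie in $[-t,t]$, and have means at most $\psi_{\mu_{x_i}}(t)$. The variables $\psi_{\mu_{x_i}}(t)$ are in turn independent and lie in $[0,t]$. By Lemma 2.1 their mean is $\psi_\mu(t)\le t\,\mu([\varepsilon-t,\varepsilon+t])$. Two applications of Hoeffding's inequality give
$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f^*)\le\psi_\mu(t)+3t\sqrt{u/m}$$
with confidence $1-2e^{-u}$. □

## 4. Sample error

We use two facts about the dyadic entropy numbers $e_k$.

* If a subset of a Hilbert space has covering numbers $O(r^{-1/a})$ as $r\to0$, then its absolutely convex hull has $e_k=O(k^{-1/2-a})$; see [3].
* If $T$ is a compact operator into a Hilbert space and $e_k(T)=O(k^{-a})$, then its dual satisfies $e_k(T')=O(k^{-a})$; see [13] or [2, Theorem 3.4].

They are combined by factoring through the feature space, in the manner of [16].

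**Lemma 4.1.** *Under (2.1), the unit ball $\mathcal B_1$ of $\mathcal H$ satisfies $\log\mathcal N(\mathcal B_1,r)\le Cr^{-p}$ in the uniform norm, for all $r>0$.*

**Proof.** By (2.2), the set $\{K_x:x\in X\}\subset\mathcal H_K$ has covering numbers $O(r^{-2\alpha/\gamma})$. So the operator $T:l^1(X)\to\mathcal H_K$, $Ta=\sum_xa_xK_x$, has $e_k(T)=O(k^{-1/(2p)})$. Its dual is the inclusion $\mathcal H_K\to l^\infty(X)$. Therefore $e_{2k-1}(T'T)\le e_k(T')e_k(T)=O(k^{-1/p})$, which is the claim. □

We also need a standard uniform bound. Let $\mathcal G$ be a class of functions with $|g|\le B$ and $\mathbb Eg^2\le\sigma^2$, and let $J=\int_0^\sigma\sqrt{1+\log\mathcal N(\mathcal G,r)}\,dr$, with covers in the uniform norm. The maximal inequality [15, Lemma 3.4.2] and Talagrand's inequality [1] show that, with confidence $1-e^{-u}$,
$$\sup_{g\in\mathcal G}\Big|\mathbb Eg-\frac1m\sum_ig(x_i,y_i)\Big|\le C\Big(\frac J{\sqrt m}+\frac{BJ^2}{\sigma^2m}+\sigma\sqrt{\frac um}+\frac{Bu}m\Big).\tag{4.1}$$

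**Proposition 4.1.** *Let $(K,\rho)$ be admissible and let (2.3) hold. Let $m^{-1/A}\le\eta\le1$, $R=(m\eta^A)^{1/p}$ and $\lambda=\eta/R$. For $u\ge1$, with confidence at least $1-e^{-u}$,*
$$\mathcal R(f)-\mathcal R_{\mathbf z}(f)\le\tfrac12\big(\mathcal R(f)+\lambda\|f\|\big)+Cu\eta\qquad\text{for all }f\in\mathcal H .$$

**Proof.** For $v\ge1$, let $\mathcal G_v$ consist of the functions $|y-\pi(f)(x)|_\varepsilon-|y-f^*(x)|_\varepsilon$ with $\mathcal R(f)+\lambda\|f\|\le v\eta$. We may take $B=2M+\varepsilon$ and $\sigma^2=c_s(v\eta)^s$. Since $\|f\|\le vR$, Lemma 4.1 gives $J^2\le C\sigma^2(1+(vR/\sigma)^p)$. As $1/m\le\eta^A\le\eta^{2-s}$, we get
$$\frac{J^2}{\sigma^2m}\le Cv^p\eta^{2-s},\qquad \frac{J}{\sqrt m}\le Cv^{(1+p)/2}\eta,\qquad\frac\sigma{\sqrt m}\le C\sqrt v\,\eta .$$
Apply (4.1) for each $j\ge1$, with $v=v_j:=2^jLu$ and with $u+j$ in place of $u$. Its right side is at most
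$$C\eta\big(v_j^{(1+p)/2}+\sqrt{v_j(u+j)}+u+j\big).$$
Because $p<1$, this is at most $v_j\eta/4$ if the constant $L$ is large. The failure probabilities add up to less than $e^{-u}$.

Given $f$, take the least $j$ with $\mathcal R(f)+\lambda\|f\|\le v_j\eta$. Then $v_j\eta\le2(\mathcal R(f)+\lambda\|f\|)+2Lu\eta$, and the assertion follows. □

## 5. Learning rates

**Theorem 5.1.** *Let $(K,\rho)$ be admissible and let (2.3) hold at the width $\varepsilon$. Suppose that for some $d\in[0,1]$,*
$$\mu([\varepsilon-t,\varepsilon+t])\le c_dt^d\qquad\text{for all }t>0.\tag{5.1}$$
*Put $\theta=\theta(d)$ and $\lambda=m^{-\theta-(1-A\theta)/p}$. Then for $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(f_{\mathbf z,\lambda})\le C\Big(\log\frac4\delta\Big)^{\max\{1,b\}}m^{-\theta(d)} .$$

**Proof.** Let $u=\log(4/\delta)$, $\eta=m^{-\theta}$, $R=m^{(1-A\theta)/p}$ and $t=\eta^{1/(1+d)}$, so that $\lambda=\eta/R$. The two entries of the minimum in (2.4) give $R\ge1$ and $R\ge m^{-b}/t$. Also $t\sqrt{u/m}\le t^2+u/m\le2u\eta$. Theorem 3.1 therefore yields $P(\mathbf z,\lambda)\le Cu^{\max\{1,b\}}\eta$. Insert this bound and Proposition 4.1 into Proposition 2.1. □

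Condition (5.1) always holds with $d=0$. Already $\theta(0)>1/3$, while the exponent in [14, Theorem 5.1] is below $1/3$. For most widths we can say more.

**Theorem 5.2.** *Let $(K,\rho)$ be admissible. Let $I\subset(0,\infty)$ be a set of widths at which (2.3) holds with exponent $s$, where $c_s$ may depend on $\varepsilon$.*

(i) *$\Theta(\varepsilon)\ge\theta(d_\mu(\varepsilon))$ for every $\varepsilon\in I$.*

(ii) *For Lebesgue almost every $\varepsilon\in I$, the conclusion of Theorem 5.1 holds with $d=1$.*

(iii) *If $d\ge0$ and $\theta(d)<\theta(1)$, then $\dim_H\{\varepsilon\in I:\Theta(\varepsilon)\le\theta(d)\}\le d$.*

**Proof.** Condition (5.1) holds for $d=0$ and for every $0\le d<d_\mu(\varepsilon)$, which gives (i). It holds with $d=1$ wherever the distribution function of $\mu$ has a finite derivative, which gives (ii).

By (i), each point of the set in (iii) has $d_\mu(\varepsilon)\le d<1$. Fix $d'\in(d,1)$. Each such point is the center of intervals of arbitrarily small radius $t$ and of $\mu$-measure at least $t^{d'}$. Among those with radius below any given bound, Vitali's lemma selects disjoint intervals whose fivefold enlargements cover the set. Their radii satisfy $\sum_i(10t_i)^{d'}\le10$. Hence the dimension is at most $d'$. □

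**Remark 5.1.** Suppose the centers are free, and $f$ minimizes $\mathcal E_{\mathbf z}(f)+\lambda\|f\|$ over $\mathcal H$ up to an error $\lambda$. Proposition 4.1 with $\lambda=\eta=m^{-1/A}$ then gives the exponent $1/A$ at every $\varepsilon\in I$. So the smaller exponents found below are due to the sample dependent hypothesis space.

## 6. An extremal example

Fix $n\in\mathbb N$, $0<\gamma\le1$, $\tau\ge n$ and $0<s\le1$, and put $\alpha=n$. Let $X=[0,1]^n$, and let $\rho_X$ have density proportional to $|x|_2^{\tau-n}$. For $\tau=n$ this is the uniform design.

Let $\mathcal U$ be the uniform law on $[-2,2]$. Fix a symmetric probability measure $\nu$ on $[-2,2]$ with $\nu\ge\frac12\mathcal U$. Nothing in the construction will depend on $\varepsilon$.

We need some auxiliary noise laws. For a power of two $w\le1/16$ and $j\in\{0,1\}$, let
$$T_{w,j}=\{v\in[-2,2]:\operatorname{dist}(v,4jw+8w\mathbb Z)\le w\}.$$
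This symmetric set has length one. Let $\nu_{w,j}$ have density $\zeta/4+(1-\zeta)\mathbf 1_{T_{w,j}}$ on $[-2,2]$, where $\zeta=w^{2/s-2}$. The density is at most one, and $\nu_{w,j}([3/2,2])=1/8$. When $s=1$, all these laws equal $\mathcal U$.

**Lemma 6.1.** *Let $0<\varepsilon<1$.*

(i) *The laws $\mathcal U$, $\nu$ and $\nu_{w,j}$ satisfy $\psi(v)\ge c|v|^{2/s}$ for $|v|\le5$, with $c$ depending only on $s$.*

(ii) *For each $w$ there is $j$ with $\psi_{\nu_{w,j}}(w)\le w^{2/s}$.*

**Proof.** (i) By monotonicity we may assume $|v|\le1$. Lemma 2.1 gives $\psi(v)\ge v^2/8$ for $\mathcal U$ and $\nu$. For $\nu_{w,j}$ it gives $\psi(v)\ge\zeta v^2/4$, which suffices if $|v|\le8w$. If $|v|>8w$, the interval of length $|v|$ centered at $\varepsilon$ meets $T_{w,j}$ in length at least $|v|/8$. The density there is at least $1/4$, so $\psi(v)\ge v^2/64$.

(ii) The distances from $\varepsilon$ to $8w\mathbb Z$ and to $4w+8w\mathbb Z$ add up to $4w$. So one of the two sets $T_{w,j}$ misses $(\varepsilon-w,\varepsilon+w)$, and then $\psi_{\nu_{w,j}}(w)=\zeta w^2/4$. □

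For a cube $Q$ with side $h$ and center $x_Q$, the *core* of $Q$ is the concentric cube of side $h/2$. Let $\varphi_Q:X\to[0,1]$ be a $(4/h)$-Lipschitz function that equals one on the core and vanishes outside the interior of $Q$. For integers $k\ge k_0$ put
$$D_k=\{1,2^{-1},\dots,2^{-k}\},\qquad r_k=(k2^k)^{-1/\tau},\qquad\chi_k(x)=(1-|x|_2/r_k)_+ .$$
We take $k_0$ large, so that in particular $r_k\le k^{-5}<1/2$.

The kernel is assembled from blocks. Each block of generation $k$ owns one or two cubes of side $k^{-5}$ and some functions, called its features. For every $w\in D_k$ with $w\le k^{-20}$ and every $j\in\{0,1\}$, generation $k$ contains the following blocks.

* **Type I**, one for each $h\in k^{-5}D_k$. Its cube is divided into small cubes $Q$ of side $h$. The features are the functions $k^{-5}h^{\gamma/2}\varphi_Q$.
* **Type II**, one block. It has a cube $E$ and the feature $k^5\sqrt w\,\varphi_E$.
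* **Type III**, one for each pair $(t,R)$ with $t,1/R\in D_k$ and
$$tR\le k^{-10}r_k^\gamma.\tag{6.1}$$
It has two cubes $F,G$ and the two features
$$\sqrt{tR}\,\chi_k+\sqrt{t/R}\,(\varphi_F+2\varphi_G),\qquad\sqrt{w/R}\,\varphi_G .$$

Generation $k$ has $O(k^3)$ blocks, so the sides of all the cubes of side $k^{-5}$, $k\ge k_0$, add up to $O(1/k_0)$. We place these cubes disjointly in $[1/2,1]^n$. Define
$$K(x,x')=\sum_{\text{features }\phi}\phi(x)\phi(x'),\qquad f^*=K_0+\sum_{\text{type II blocks}}k^{-10}K_{x_E},$$
where $K_0$ is the section at the origin. Then $f^*$ vanishes on the cubes of type I, and
$$f^*=w\varphi_E\ \text{ on }E,\qquad f^*=t(\varphi_F+2\varphi_G)\ \text{ on }F\cup G.\tag{6.2}$$
Finally let $y=f^*(x)+\xi$. The conditional law of $\xi$ is $\nu$ on the cubes $F$, it is $\nu_{w,j}$ on every other cube of a block with parameters $(w,j)$, and it is $\mathcal U$ elsewhere.

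Types I and II will rule out small and large $\lambda$. In a block of type III, the target is generated by a center at the origin that the sample misses. If $\nu$ has much mass near $\pm\varepsilon$, the scheme must nevertheless fit the small amplitude $t$ on $F$. Centers in $G$ do this at half the price of centers in $F$, but they create an error of size $w$ on $G$.

**Proposition 6.1.** *The pair $(K,\rho)$ is admissible with $M=3$. For every $\varepsilon\in(0,1)$ we have $d_\mu(\varepsilon)=d_\nu(\varepsilon)$ and*
$$\|\pi(f)-f^*\|_{L^2_{\rho_X}}^2\le C\,\mathcal R(f)^s.\tag{6.3}$$
*In particular (2.3) holds, with a constant independent of $\varepsilon$.*

**Proof.** The covering condition is clear. For $r\le1$, the set $B(x,r)\cap X$ contains a cube of side $r/(2\sqrt n)$, and $|\cdot|_2\ge r/(4\sqrt n)$ on at least half of that cube. Hence $\rho_X(B(x,r))\ge cr^\tau$.

A cube of side $h$ gives a function $\varphi_Q$ with $\gamma$-Hölder constant at most $4h^{-\gamma}$, and $\chi_k$ has constant at most $r_k^{-\gamma}$. It follows that each block contributes at most $Ck^{-5}$ to both the supremum and the Hölder constant of $K$. For type I we use that at most one feature is nonzero at a given $x$. For the other types we use $w\le k^{-20}$, $R\ge1$, $r_k\le k^{-5}$ and (6.1). These contributions add up to $O(1/k_0)$. So $K$ is a Mercer kernel satisfying (2.1), and for large $k_0$ we have $\|f^*\|\le2$ and $|f^*|\le1$.

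The law $\mu$ is a positive multiple of $\nu$ plus a measure with bounded density, so $d_\mu=d_\nu$. Since $|\pi(f)-f^*|\le5$, Lemma 6.1(i) gives
$$\mathcal R(f)\ge c\int|\pi(f)-f^*|^{2/s}\,d\rho_X.\tag{6.4}$$
Jensen's inequality yields (6.3), and (2.3) follows because the loss is $1$-Lipschitz. □

## 7. Lower bounds

Since $s>0$, we have $\theta(d)\le1/A<1/(2-s)$ for all $d$.

**Proposition 7.1.** *In the example of Section 6, let $0<\varepsilon<1$ and $\theta(d_\nu(\varepsilon))<\vartheta<1/(2-s)$. Along an infinite sequence of sample sizes $m=2^k$, the following holds with probability tending to one. For every $\lambda>0$ and every minimizer in (1.1),*
$$\rho_X\big\{x:|f_{\mathbf z,\lambda}(x)-f^*(x)|\ge cm^{-s\vartheta/2}\big\}\ge ck^{-5n}.\tag{7.1}$$

**Proof.** *Step 1: the parameters.* Choose $d_\nu(\varepsilon)<d'<d''$ with $\theta(d'')<\vartheta$. Since $\nu\ge\frac12\mathcal U$, the lower limit in Definition 2.3 is at most one and so equals $d_\nu(\varepsilon)$. Also $\psi_\nu(2r)\ge r\,\nu([\varepsilon-r,\varepsilon+r])$ by Lemma 2.1. Hence there are arbitrarily small powers of two $t_0$ with
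$$\psi_\nu(t_0/2)\ge t_0^{1+d'}.\tag{7.2}$$
For each of them, choose $m=2^k$ and a power of two $w$ such that
$$\eta:=w^{2/s}\asymp m^{-\vartheta}\asymp t_0^{1+d''}.$$
Choose $j$ by Lemma 6.1(ii), and put $t=\min\{t_0,w/16\}$. Let $t_0\to0$, so that $k\to\infty$. Because $\vartheta(2-s)<1$, for large $k$ we have $w,t\in D_k$, $w\le k^{-20}$ and $w^2/m\le\eta^2$. For the same reason there is $h\in k^{-5}D_k$ with
$$N:=mh^n\asymp k^{-1}\eta^{s-2},$$
and both $N$ and $1/h$ exceed a positive power of $m$. Put $\lambda_0=k^{-11}h^\gamma\sqrt N/m$. Using $\gamma/n=1/p-1$, we find
$$\eta/\lambda_0=m^{(1-A\vartheta)/p+o(1)}.\tag{7.3}$$
From now on we consider only blocks of generation $k$ with these values of $w,j,h,t$. There is one of type I, one of type II, and at most $k+1$ of type III.

*Step 2: typical samples.* Write $\xi_i=y_i-f^*(x_i)$. For a cube $Q$ define
$$L_Q(v)=\frac1m\sum_{i=1}^m\big(|\xi_i-v\varphi_Q(x_i)|_\varepsilon-|\xi_i|_\varepsilon\big).$$
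This function is convex and vanishes at zero. For $|v|\le w$ its variance is at most $w^2/m\le\eta^2$. The following statements hold with probability tending to one.

(a) No input lies in $B(0,r_k)$.

(b) The cores of the cubes $E,F,G$ all contain inputs. Each small cube contains at most $CN$ inputs, and at least $cN$ of them lie in its core.

(c) $|L_E(v)|\le k\eta$ and $|L_G(v)|\le k\eta$ for all $|v|\le w$ and all the cubes $G$.

(d) If $t=t_0$, then $L_F(v)\ge4k^{20}\eta$ for all $|v|\ge t/2$ and all the cubes $F$.

Indeed, (a) fails with probability at most $Cmr_k^\tau=C/k$. Statement (b) follows from Chernoff's bound, since the density of $\rho_X$ is bounded above and below on $[1/2,1]^n$.

By convexity it is enough to check (c) at $v=\pm w$. The means there lie in $[0,\eta]$ by the choice of $j$. Chebyshev's inequality bounds the total failure probability by $C/k$.

Likewise it is enough to check (d) at $v=\pm t/2$. By (7.2) the means there are at least $ck^{-5n}t_0^{1+d'}$, which exceeds $\eta$ by a positive power of $m$. Chebyshev's inequality applies again.

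*Step 3: localization.* Let $\Gamma$ be a small cube, the cube $E$, or a union $F\cup G$. By (a), $K(x_i,x)=0$ whenever $x\in\Gamma$ and $x_i\notin\Gamma$. So the coefficients of the inputs in $\Gamma$ solve a separate minimization problem, and they alone determine $f_{\mathbf z,\lambda}$ on $\Gamma$.

Moreover, if $Q$ is a small cube or one of $E,F,G$, then $K_x=\varphi_Q(x)K_{x_Q}$ for $x\in Q$. The inputs in $Q$ therefore generate exactly the multiples $aK_{x_Q}$. By (b), the least coefficient norm needed for $aK_{x_Q}$ is $|a|$.

*Step 4: the range $\lambda\le\lambda_0$.* On a small cube $Q$ we have $f^*=0$ and $f_{\mathbf z,\lambda}=v\varphi_Q$, where $v$ minimizes $L_Q(v)+\lambda k^{10}h^{-\gamma}|v|$. Let
$$Z_Q=\frac{2m}w\big(L_Q(w)-L_Q(w/2)\big).$$
If $Z_Q<-\sqrt N/k$, then for every $\lambda\le\lambda_0$ the objective is smaller at $w$ than at $w/2$. Convexity then forces $v>w/2$.

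Condition on inputs satisfying (b). The variables $Z_Q$ are independent. Each is a sum of at most $CN$ independent terms, which lie in $[-1,1]$ and have means at most $2\eta/w$. Hence $\mathbb EZ_Q\le CN\eta^{1-s/2}\le C\sqrt{N/k}$.

A term from the core equals $-1$ if $\xi_i\ge3/2$ and $1$ if $\xi_i\le-3/2$, so its variance is at least $1/4$. Thus $\operatorname{Var}Z_Q\ge cN$. By the Berry–Esseen theorem, $\mathrm{Prob}\{Z_Q<-\sqrt N/k\}\ge1/3$ for large $k$.

The number of small cubes tends to infinity. So with probability tending to one, this event occurs for at least a quarter of them. Their cores give (7.1).

*Step 5: the range $\lambda\ge k^{20}\eta$.* On $E$ we have $f_{\mathbf z,\lambda}=aw\varphi_E$, where $a$ minimizes
$$L_E(w(a-1))+\lambda k^{-10}|a|.$$
By (c), the value at $a=0$ is at most $k\eta$. If $|a-1|\le1/2$, the value is at least $k^{10}\eta/2-k\eta>k\eta$. Hence the error exceeds $w/2$ on the core of $E$, which gives (7.1).

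*Step 6: the range $\lambda_0<\lambda<k^{20}\eta$.* If $A\vartheta>1$, this range is eventually empty by (7.3). Otherwise $\theta(d'')<\vartheta\le1/A$, so $\vartheta$ exceeds the second entry of $\theta(d'')$. This means that
$$\frac{1-A\vartheta}p-\frac\vartheta{1+d''}<-b.\tag{7.4}$$
Let $R$ be the power of two with $k^{20}\eta\le\lambda R<2k^{20}\eta$. Then $R\ge1$ and $tR\le2k^{20}t_0\eta/\lambda_0$. By (7.3) and (7.4), condition (6.1) holds for large $k$, uniformly in $\lambda$. In particular $R\le1/t\le m$, so there is a block of type III with parameters $(t,R)$.

On its cubes write $f_{\mathbf z,\lambda}=R(a_1K_{x_F}+a_2K_{x_G})$, and put $a=a_1+2a_2$. By (6.2), on $F\cup G$ we have
$$f_{\mathbf z,\lambda}-f^*=U\varphi_F+W\varphi_G,\qquad U=t(a-1),\qquad W=2U+wa_2 .$$
The pair $(a_1,a_2)$ minimizes
$$\Phi(a_1,a_2)=L_F(U)+L_G(W)+\lambda R(|a_1|+|a_2|).$$
Suppose that $|U|<w/32$ and $|W|<w/32$. We claim that $|U|<t/2$. This is immediate if $t=w/16$. If $t=t_0$ and $|U|\ge t/2$, then (c) and (d) give
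$$\Phi(a_1,a_2)\ge4k^{20}\eta-k\eta>\lambda R=\Phi(1,0),$$
which is impossible.

It follows that $1/2<a<3/2$. Also $|a_2|=|W-2U|/w<1/8$, and therefore
$$|a_1|+|a_2|\ge a-|a_2|\ge\frac a2+\frac18 .$$
Now compare with the pair $(0,a/2)$. It has the same $U$, and its $W$ is at most $w/16+3w/4<w$ in absolute value. By (c),
$$\Phi(0,a/2)-\Phi(a_1,a_2)\le2k\eta-\lambda R/8<0,$$
a contradiction. So the error is at least $w/32$ on the core of $F$ or on the core of $G$, which gives (7.1).

None of the events used above depends on $\lambda$, so the proof is complete. □

**Theorem 7.1.** *Let $n\in\mathbb N$, $\alpha=n$, $\tau\ge n$ and $\gamma,s\in(0,1]$. For every symmetric probability measure $\nu\ge\frac12\mathcal U$ on $[-2,2]$, the admissible pair of Section 6 satisfies*
$$\Theta(\varepsilon)=\theta(d_\nu(\varepsilon)),\qquad\Theta_2(\varepsilon)=s\,\theta(d_\nu(\varepsilon))\qquad\text{for every }\varepsilon\in(0,1).$$

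**Proof.** Theorem 5.2(i) and Proposition 6.1 show that the exponents are at least as large as stated. For the converse, note that $|\pi(f)-f^*|\ge\min\{|f-f^*|,2\}$, since $|f^*|\le1$ and $M=3$. So (7.1) and (6.4) imply
$$\mathcal R(f_{\mathbf z,\lambda})\ge\frac{c\,m^{-\vartheta}}{(\log m)^{5n}},\qquad\|\pi(f_{\mathbf z,\lambda})-f^*\|^2_{L^2_{\rho_X}}\ge\frac{c\,m^{-s\vartheta}}{(\log m)^{5n}}$$
for all $\lambda$ at once. Let $\vartheta$ decrease to $\theta(d_\nu(\varepsilon))$. □

With $\nu=\mathcal U$, the theorem shows that $\theta(1)$ cannot be raised at any width in $(0,1)$, even for noise with bounded densities. It remains to choose $\nu$ so that the slow widths are as numerous as possible. We put suitable masses at the rationals, a device familiar from multifractal analysis (cf. [7]).

For irrational $\varepsilon$, let $\iota(\varepsilon)\in[2,\infty]$ be the supremum of all $v$ such that $|\varepsilon-a/q|<q^{-v}$ for infinitely many reduced fractions $a/q$. For rational $\varepsilon$ we adopt the convention $\iota(\varepsilon)=\infty$.

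**Theorem 7.2.** *Let $n\in\mathbb N$, $\alpha=n$, $\tau\ge n$ and $\gamma,s\in(0,1]$. There is an admissible pair on $[0,1]^n$, satisfying (2.3) uniformly in $\varepsilon\in(0,1)$, such that*
$$\Theta(\varepsilon)=\theta\Big(\frac2{\iota(\varepsilon)}\Big),\qquad\Theta_2(\varepsilon)=s\,\Theta(\varepsilon)\qquad\text{for every }\varepsilon\in(0,1).$$
*For this pair, equality holds in Theorem 5.2(iii), with $I=(0,1)$, simultaneously for all $d\ge0$ with $\theta(d)<\theta(1)$.*

**Proof.** Let $\nu_0$ be the probability measure that gives each reduced fraction $a/q\in(-1,1)$, $q\ge2$, a mass proportional to $(q\log q)^{-2}$. These masses are summable. Put $\nu=\frac12(\nu_0+\mathcal U)$. By Theorem 7.1, the formulas follow once we show that $d_\nu=2/\iota$ on $(0,1)$. At a rational point $\nu$ has an atom, so both sides vanish. Let $\varepsilon$ be irrational.

If $0<v<\iota(\varepsilon)$, then for infinitely many $q$ the interval of radius $q^{-v}$ about $\varepsilon$ has mass at least $c(q\log q)^{-2}$. Hence $d_\nu(\varepsilon)\le2/v$.

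If $v>\iota(\varepsilon)$, every fraction within distance $r$ of $\varepsilon$ has denominator $q\ge cr^{-1/v}$. The fractions with $2^i\le q<2^{i+1}$ are $4^{-i-1}$-separated. So at most $1+8r4^i$ of them lie within distance $r$, and their mass is at most $C(4^{-i}+ri^{-2})$. Summing over the possible $i$ gives
$$\nu([\varepsilon-r,\varepsilon+r])\le C(r^{2/v}+r).$$
Hence $d_\nu(\varepsilon)\ge2/v$.

Finally, if $\theta(d)<\theta(1)$, then $\{\Theta\le\theta(d)\}=\{\iota\ge2/d\}$. By the Jarník–Besicovitch theorem [4, Chapter 10], the set $\{\iota\ge v\}$ has Hausdorff dimension $2/v$ for $2\le v\le\infty$. This proves the last assertion. □

The Liouville numbers form a dense $G_\delta$ set. In this example, the exponent is therefore $\theta(1)$ for almost every width in the sense of Lebesgue, and $\theta(0)$ for a generic width in the sense of Baire. For $n=\tau=2$ and $\gamma=s=1$ we have $p=2/3$, $b=1/2$ and $A=4/3$, which gives the formula in the introduction.

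## References

[1] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002) 495–500.

[2] B. Carl, A. Hinrichs, P. Rudolph, Entropy numbers of convex hulls in Banach spaces and applications, arXiv:1211.1559.

[3] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999) 871–896.

[4] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, second ed., Wiley, 2003.

[5] F. Girosi, An equivalence between sparse approximation and support vector machines, Neural Comput. 10 (1998) 1455–1480.

[6] Z.C. Guo, L. Shi, Learning with coefficient-based regularization and $\ell^1$-penalty, Adv. Comput. Math. 39 (2013) 493–510.

[7] S. Jaffard, Old friends revisited: the multifractal nature of some classical functions, J. Fourier Anal. Appl. 3 (1997) 1–22.

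[8] I.M. Johnstone, M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, Ann. Statist. 32 (2004) 1781–1804.

[9] L. Shi, Y.L. Feng, D.X. Zhou, Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

[10] L. Shi, X. Huang, Y. Feng, J.A.K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Mach. Learn. Res. 20 (2019) 1–44.

[11] H. Sifaou, A. Kammoun, M.S. Alouini, A precise performance analysis of support vector regression, arXiv:2105.10373.

[12] I. Steinwart, A. Christmann, How SVMs can estimate quantiles and the median, Adv. Neural Inf. Process. Syst. 20 (2008) 305–312.

[13] N. Tomczak-Jaegermann, Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. I Math. 305 (1987) 299–301.

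[14] H. Tong, D.R. Chen, F. Yang, Support vector machines regression with $l^1$-regularizer, J. Approx. Theory 164 (2012) 1331–1344.

[15] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[16] R.C. Williamson, A.J. Smola, B. Schölkopf, Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators, IEEE Trans. Inform. Theory 47 (2001) 2516–2532.

[17] Q. Wu, D.X. Zhou, SVM soft margin classifiers: linear programming versus quadratic programming, Neural Comput. 17 (2005) 1160–1187.

[18] Q. Wu, D.X. Zhou, Learning with sample dependent hypothesis spaces, Comput. Math. Appl. 56 (2008) 2896–2907.

[19] D.H. Xiang, T. Hu, D.X. Zhou, Approximation analysis of learning algorithms for support vector regression and quantile regression, J. Appl. Math. 2012 (2012), Article ID 902139.

[20] Q.W. Xiao, D.X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer, Taiwanese J. Math. 14 (2010) 1821–1836.
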